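# Extension of monotone Lipschitz mappings from convex subsets of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient extragradient method evaluates a monotone Lipschitz mapping $A$ outside the closed convex set $C$ on which a variational inequality is posed. We prove that, in every real Banach space, $A$ has a monotone extension which is Lipschitz for pairs with one point in $C$ if and only if $A$ satisfies a Jensen-type inequality. If the space and its dual are $q$-uniformly convex with $q>2$, the extension can also be made to satisfy a scale-invariant Hölder estimate with exponent $1/(q-1)$. In infinite-dimensional $L^p$ spaces with $1<p<2$, this exponent is $p-1$ and cannot be increased. In a Hilbert space, the same inequality characterizes the existence of a globally Lipschitz monotone extension, provided that $C$ is bounded with nonempty interior or its recession cone has nonempty interior. For other convex subsets of a Hilbert space we obtain a Lipschitz estimate up to a power of a logarithm.

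*Keywords:* Monotone mapping, Lipschitz extension, subgradient extragradient method, variational inequality, uniformly convex Banach space.

*2020 MSC:* 47H05, 47J20, 46B20, 54C20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$. Given $A:C\to E^*$, the variational inequality problem asks for $u\in C$ with
$$\langle v-u,Au\rangle\ge0,\qquad\forall v\in C.\tag{1.1}$$
Its solution set is denoted by $VI(C,A)$. Recall that $A$ is

- (i) *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;
- (ii) *$\alpha$-inverse-strongly-monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$;
- (iii) *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$.

The extragradient method of Korpelevič [13] evaluates $A$ only on $C$, at the cost of two projections onto $C$ per step. Censor, Gibali and Reich [9] replaced one of them by a projection onto a half-space. Kraikaew and Saejung [14] added a Halpern step to obtain strong convergence. Liu [16] carried their method to 2-uniformly convex, uniformly smooth Banach spaces:
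$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\},\\ w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),\\ x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n).\end{cases}\tag{1.2}$$
Here $J$ is the duality mapping and $\Pi$ is the generalized projection.

The points $x_n$ may leave $C$, so (1.2) uses an extension $B:E\to E^*$ of the mapping in (1.1). Condition (C2) of [16] asks for monotonicity and Lipschitz continuity *on $C$*. The convergence proof there uses the stronger condition
$$\langle x-c,Bx-Ac\rangle\ge0,\qquad\|Bx-Ac\|\le\Lambda\|x-c\|,\qquad\forall x\in E,\ c\in C.\tag{1.3}$$
The difference matters. Take $E=\mathbb R$, $C=[-1,1]$, $Ax=x$ on $C$, $\lambda_n=1/2$, and any monotone extension with $B2=4$. Starting from $x_0=2$, (1.2) gives $x_n=2$ for all $n$, whereas $VI(C,A)=\{0\}$. Other one-projection methods, such as Malitsky's [17], assume monotonicity and Lipschitz continuity on the whole space.

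This leads to the following questions.

- **(Q1)** Which mappings on $C$ have an extension satisfying (1.3)?
- **(Q2)** Can the extension be monotone on all of $E$, and how regular can it be?
- **(Q3)** When can it be both monotone and Lipschitz on all of $E$?

The two properties have been studied extensively on their own. For Lipschitz and Hölder extensions, see Kirszbraun [12], Ball [3] and Naor [20]. For monotone extensions, see Minty [18] and Bauschke and Wang [6]. However, they cannot always be preserved together. Ryu, Taylor, Bergeling and Giselsson [22, Proposition 3] gave a counterexample on three collinear points of $\mathbb R^2$. For gradients of convex functions on $\mathbb R^n$, with the function values also prescribed, Azagra and Mudarra [2] found the additional condition that is needed.

Our purpose is to study (Q1)–(Q3) in infinite dimensions by means of one explicit inequality.

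**Definition 1.1.** Let $L>0$. A mapping $A:C\to E^*$ is *$L$-admissible* if it is $L$-Lipschitz and
$$\Big\|A\bar x-\sum_i\theta_iAx_i\Big\|^2\le L\sum_i\theta_i\langle x_i-\bar x,Ax_i\rangle\tag{1.4}$$
for every finite convex combination $\bar x=\sum_i\theta_ix_i$ of points of $C$. It is *admissible* if this holds for some $L$.

Section 3 shows that admissibility is the answer to (Q1) in every Banach space, and that the extension can always be chosen monotone on $E$. Section 4 treats regularity in uniformly convex, uniformly smooth spaces and finds the optimal exponent in $L^p$ for $1<p<2$. Section 5 answers (Q3) in Hilbert spaces when $C$ is bounded with nonempty interior, or has a recession cone with nonempty interior.

## 2. Preliminaries

Put $d(x)=\inf_{c\in C}\|x-c\|$. We call $B:E\to E^*$ *$\Lambda$-Lipschitz relative to $C$* if $\|Bx-Bc\|\le\Lambda\|x-c\|$ for all $x\in E$ and $c\in C$. For a convex combination $\bar x=\sum_i\theta_ix_i$ we write
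$$V_A=\sum_i\theta_i\langle x_i-\bar x,Ax_i\rangle=\frac12\sum_{i,j}\theta_i\theta_j\langle x_i-x_j,Ax_i-Ax_j\rangle.\tag{2.1}$$
In particular, (1.4) for two points implies that $A$ is monotone.

The normalized duality mapping is $J=\partial(\frac12\|\cdot\|^2)$. Every $x^*\in Jx$ satisfies $\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2$. If $E$ is uniformly convex and uniformly smooth, then $J$ is a single-valued bijection and $J^{-1}$ is the duality mapping of $E^*$.

A space is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. For $1<p<\infty$ and $p'=p/(p-1)$, both $L^p$ and its dual are $\max\{p,p'\}$-uniformly convex.

**Lemma 2.1** ([4, 18, 21]). *Let $X$ be a reflexive Banach space and let $T$ be a maximal monotone operator with domain $X$.*

- *(i) The sum of $T$ and any maximal monotone operator on $X$ is maximal monotone.*
- *(ii) If $g$ is proper, convex and lower semicontinuous, and $g(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, then $0\in Tu+\partial g(u)$ for some $u$.*

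Part (ii) is the surjectivity of the coercive maximal monotone operator $T+\partial g$. The next lemma follows from the inequality of Xu and Roach, applied in $E$ and in $E^*$.

**Lemma 2.2** ([23]). *Let $E$ be uniformly convex and uniformly smooth. For $\|u\|,\|v\|\le R$, put $\sigma=\|u-v\|+\|Ju-Jv\|$ and $\mu=\langle u-v,Ju-Jv\rangle$. For fixed $R$, we have $\sigma\to0$ uniformly as $\mu\to0$. If $E$ and $E^*$ are $q$-uniformly convex, then $\sigma^q\le K_0R^{q-2}\mu$, where $K_0$ depends only on $E$ and $q$.*

**Lemma 2.3** ([11, 15]). *Let $1<p<2$. There is a constant $K_p$ such that the following hold.*

- *(i) (Kashin) For every even $N$, there is a subspace $Y_N\subset\mathbb R^N$ of dimension $N/2$ on which $N^{1/p-1/2}\|y\|_2\le K_p\|y\|_p$.*
- *(ii) (Dvoretzky) For every $N$, there is a linear map $S:\ell_2^N\to\ell_{p'}$ with $\|z\|_2\le\|Sz\|\le2\|z\|_2$.*
- *(iii) (Type 2) Independent square-integrable random vectors $W_j$ in $L^{p'}$ satisfy $\mathbb E\|\sum_j(W_j-\mathbb EW_j)\|^2\le K_p\sum_j\mathbb E\|W_j\|^2$.*

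Whenever two solutions of the same system are compared, $\Delta$ denotes the difference of corresponding quantities.

## 3. The extension theorem in Banach spaces

In this section $E$ is an arbitrary real Banach space, $C\subset E$ is nonempty, closed and convex, and $A:C\to E^*$.

The first lemma is a version of the transportation formula for enlargements of monotone operators [7]; see also [19].

**Lemma 3.1.** *Let $B:E\to E^*$ and let $\bar x=\sum_i\theta_ix_i$ be a convex combination. Suppose that $\langle x_i-z,Bx_i-Bz\rangle\ge0$ for all $i$ and all $z\in E$. Then, for every $s>0$,*
$$\Big\|B\bar x-\sum_i\theta_iBx_i\Big\|\le\frac{V_B}{s}+\sup_{\|h\|=s}\|B(\bar x+h)-B\bar x\|.\tag{3.1}$$

*Proof.* Take $z=\bar x+h$ and average the hypothesis over $i$. This gives
$$\Big\langle h,\sum_i\theta_iBx_i-B\bar x\Big\rangle\le V_B+\langle h,B(\bar x+h)-B\bar x\rangle.$$
Now take the supremum over $\|h\|=s$. □

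The construction in the next proof is a form of the kernel average extension of Bauschke and Wang [6]. What we add is the estimate that it satisfies under (1.4).

**Lemma 3.2.** *Let $\dim E<\infty$ and let $A$ be $1$-admissible. Then $A$ has a monotone extension $B:E\to E^*$ which is $18$-Lipschitz relative to $C$.*

*Proof.* Let $\psi$ be the lower semicontinuous hull of the convex function
$$(u,\eta)\mapsto\inf\Big\{\sum_i\theta_i\langle x_i,Ax_i\rangle:\ \sum_i\theta_i(x_i,Ax_i)=(u,\eta)\Big\}$$
on $E\times E^*$. The infimum is over convex combinations with $x_i\in C$, and $\inf\emptyset=+\infty$.

Since $C$ is closed, $\psi=+\infty$ outside $C\times E^*$. By (1.4) and the continuity of $A$,
$$\psi(u,\eta)\ge\langle u,\eta\rangle+\|\eta-Au\|^2,\qquad u\in C.\tag{3.2}$$
For $c\in C$, monotonicity shows that the affine function $(u,\eta)\mapsto\langle u,Ac\rangle+\langle c,\eta\rangle-\langle c,Ac\rangle$ is a minorant of $\psi$. Hence
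$$\psi(c,Ac)=\langle c,Ac\rangle,\qquad(Ac,c)\in\partial\psi(c,Ac).\tag{3.3}$$

Fix $x\in E$ and put $g(u,\eta)=\psi(u,\eta)+\|x-u\|^2$. Comparison with one fixed point of $C$ gives a constant $K$ such that $\|Au\|\le K(1+\|u\|)$ and $\langle u,Au\rangle\ge-K(1+\|u\|)$ on $C$. By (3.2), there is a constant $K'$ with
$$g(u,\eta)\ge\tfrac12\|u\|^2+\tfrac12\|\eta-Au\|^2-K'(1+\|u\|).$$
So Lemma 2.1(ii) applies to $g$ and the affine monotone mapping $(u,\eta)\mapsto(-\eta,u-2x)$. With $a=x-u$, it provides $u\in C$, $\eta\in E^*$ and $a^*\in Ja$ such that
$$(\eta+2a^*,\,u+2a)\in\partial\psi(u,\eta).\tag{3.4}$$
Choose one such solution and define $Bx=\eta+a^*$.

For two solutions of (3.4), the monotonicity of $\partial\psi$ reads $\langle\Delta u,\Delta\eta\rangle+\langle\Delta u,\Delta a^*\rangle+\langle\Delta a,\Delta\eta\rangle\ge0$. Equivalently,
$$\langle\Delta(u+a),\Delta(\eta+a^*)\rangle\ge\langle\Delta a,\Delta a^*\rangle.\tag{3.5}$$
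The right side is nonnegative, so $B$ is monotone.

Let $c\in C$, $t=\|x-c\|$ and $D=\|Bx-Ac\|$. By (3.3), $(u,\eta,a,a^*)=(c,Ac,0,0)$ also solves (3.4). Thus (3.5) gives $\|a\|^2\le tD$.

Next, test the subgradient (3.4) at the point $(u,Au)$. Using (3.2) and (3.3), we obtain
$$\langle u,Au\rangle\ge\langle u,\eta\rangle+\|\eta-Au\|^2+\langle u+2a,Au-\eta\rangle,$$
so $\|\eta-Au\|\le2\|a\|$. Therefore
$$D\le\|a^*\|+\|\eta-Au\|+\|u-c\|\le4\|a\|+t\le4\sqrt{tD}+t\le\tfrac12D+9t.$$
Hence $D\le18t$. In particular, $B=A$ on $C$. □

**Theorem 3.3.** *The following statements are equivalent.*

- *(a) $A$ is admissible.*
- *(b) There are $B:E\to E^*$ and $\Lambda>0$ satisfying (1.3).*
- *(c) $A$ has an extension $B:E\to E^*$ which is monotone on $E$ and Lipschitz relative to $C$.*

*If (1.3) holds, then $A$ is $4\Lambda$-admissible. If $A$ is $L$-admissible, then the constant in (c) can be taken to be $18L$.*

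*Proof.* Clearly (c) implies (b). Under (b), $A$ is $\Lambda$-Lipschitz, and Lemma 3.1 gives $\|A\bar x-\sum_i\theta_iAx_i\|\le V_A/s+\Lambda s$ for all $s>0$. Minimizing over $s$ gives (1.4) with constant $4\Lambda$.

Assume (a). After dividing $A$ by $L$, we may take $L=1$. Fix $c_0\in C$ and let $F$ range over the finite-dimensional subspaces containing $c_0$. The mapping $c\mapsto(Ac)|_F$ is $1$-admissible on $C\cap F$. Let $B_F:F\to F^*$ be its extension from Lemma 3.2.

Choose an ultrafilter containing all the sets $\{F:F\supset F_0\}$, and define
$$\langle v,Bx\rangle=\lim_F\langle v,B_Fx\rangle,\qquad v,x\in E.$$
The terms are defined once $v,x\in F$, and are bounded by $(\|Ac_0\|+18\|x-c_0\|)\|v\|$. Thus $Bx\in E^*$. The inequalities
$$\langle x-x',B_Fx-B_Fx'\rangle\ge0,\qquad\langle v,B_Fx\rangle-\langle v,Ac\rangle\le18\|v\|\|x-c\|$$
pass to the limit, which proves (c). □

**Remark 3.4.** Affine monotone Lipschitz mappings on $C$ are admissible. So are the $\alpha$-inverse-strongly-monotone mappings considered by Iiduka and Takahashi [10], because
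$$\Big\|A\bar x-\sum_i\theta_iAx_i\Big\|^2\le\sum_i\theta_i\|Ax_i-A\bar x\|^2\le V_A/\alpha.$$
Finite sums of admissible mappings are admissible. On the other hand, $A(t,0)=(0,|t|)$ on $\mathbb R\times\{0\}$ is monotone and Lipschitz but not admissible, since $V_A=0$ and $A$ is not affine. This is essentially the example of [22].

**Remark 3.5.** Theorem 3.3 identifies exactly the problems (1.1) for which the hypothesis used in the proof of [16, Theorem 3.5] can be met by a suitable choice of values outside $C$. We do not claim that (1.3) is necessary for the convergence of (1.2).

The number of points in (1.4) cannot be bounded, even in a Hilbert space.

**Proposition 3.6.** *There is a $1$-Lipschitz monotone mapping on a compact convex subset of $\ell_2$ which is not admissible but which, for each $n$, satisfies (1.4) for $n$ points with constant $1+\log n$.*

*Proof.* For $N\ge2$, let $D_N=\{u\in\mathbb R^N:u_k\ge1/(2N),\ \sum_ku_k=1\}$ and $f(u)=\sum_ku_k\log u_k$. On $\varepsilon^{-1}D_N\times\{0\}\subset\mathbb R^{N+1}$ define
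$$A_N(x,0)=(\varepsilon\nabla f(\varepsilon x),\,f(\varepsilon x)).$$
Choose $\varepsilon$ so small that $A_N$ is $1$-Lipschitz and $2N\varepsilon^2\le1$.

Consider a convex combination of $n$ points $(u^i/\varepsilon,0)$, and put $I=\sum_i\theta_if(u^i)-f(\bar u)$. Convexity gives
$$0\le I\le V:=V_{A_N}=\sum_i\theta_i\langle u^i-\bar u,\nabla f(u^i)\rangle.$$
Since $\theta_iu^i\le\bar u$ coordinatewise, we also have $I\le-\sum_i\theta_i\log\theta_i\le\log n$. The first component of $A_N$ is $1$-inverse-strongly-monotone. By Remark 3.4, the left side of (1.4) is therefore at most $V+I^2\le(1+\log n)V$.

For the $N$ vertices of $D_N$ with equal weights, direct calculation gives $V\le\frac12\log(N+1)$ and $I\ge\frac12\log(N+1)-\log2$. Hence $I^2/V\to\infty$ as $N\to\infty$.

Replacing $A_N$ by $\delta A_N(\cdot/\delta)$ changes none of these constants. So we may assume that its domain and range lie in the ball of radius $2^{-N}$ about $0$. The direct sum of the $A_N$ has the required properties, because both sides of (1.4) are additive over the summands. □

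## 4. The modified extension in uniformly convex spaces

Theorem 3.3 says nothing about continuity away from $C$. We now modify the extension to obtain it. For $x\ne x'$ in $E$, we write
$$t=\|x-x'\|,\qquad\rho=\max\{d(x),d(x')\}.$$

**Theorem 4.1.** *Let $E$ be uniformly convex and uniformly smooth, let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E^*$ be $L$-admissible. Then $A$ has a monotone extension $B:E\to E^*$ with the following properties.*

*(i) $B$ is Lipschitz relative to $C$ and uniformly continuous on bounded sets.*

*(ii) If $E$ and $E^*$ are $q$-uniformly convex with $q>2$, and $\beta=1/(q-1)$, then*
$$\|Bx-Bx'\|\le KL\,(t+\rho^{1-\beta}t^{\beta}),\tag{4.1}$$
*where $K$ depends only on $E$ and $q$.*

*(iii) If $E$ is a Hilbert space, then, with an absolute constant $K$,*
$$\|Bx-Bx'\|\le KL\,t\log^3(2+\rho/t).\tag{4.2}$$

By Theorem 3.3, admissibility is also necessary for each of these conclusions. The proof couples a chain of copies of the first extension, evaluated at points which approach $C$ geometrically. We divide it into lemmas.

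**Lemma 4.2.** *There is a maximal monotone operator $M$ with domain $E$ such that*
$$\|y-Ac\|\le18L\|x-c\|,\qquad\forall x\in E,\ y\in Mx,\ c\in C.\tag{4.3}$$

*Proof.* Let $M$ be a maximal monotone extension of the mapping $B$ in Theorem 3.3(c). For $y\in Mx$, $\|h\|=1$ and $s>0$,
$$\langle h,y-Ac\rangle\le\langle h,B(x+sh)-Ac\rangle\le18L\|x+sh-c\|.$$
Let $s\downarrow0$ and take the supremum over $h$. □

After multiplying $A$ by a positive constant, we assume that $18L=1/6$. Fix $n\ge1$ and let $w_0,\dots,w_n$ be proportional to $(j+1)^{-2}$, with sum $1$. These weights decrease, and $w_j^{-1}\le2(j+1)^2$. We use the conventions $w_{n+1}=0$ and $v_{n+1}=0$.

**Lemma 4.3.** *For each $x\in E$ there are $c\in C$ and $x_j,v_j\in E$, $y_j\in Mx_j$ $(0\le j\le n)$ such that*
$$x=c+w_0v_0,\qquad w_j(x_j-c)=w_jv_j-w_{j+1}v_{j+1}\quad(0\le j\le n),\tag{4.4}$$
$$y_{j-1}-y_j=Jv_j\quad(1\le j\le n),\tag{4.5}$$
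*and, with $B_nx=y_0+Jv_0$ and $\bar y=\sum_jw_jy_j$,*
$$\langle c'-c,B_nx-\bar y\rangle\le0,\qquad\forall c'\in C.\tag{4.6}$$

*Proof.* Let $\mathcal K\subset E^{2n+2}$ be the closed convex set of all $(x_j,v_j)_j$ satisfying (4.4) for some $c\in C$. It is parametrized by $c\in C$ and arbitrary $v_1,\dots,v_n$.

Let $g=\frac12\sum_jw_j\|v_j\|^2$ on $\mathcal K$ and $g=+\infty$ elsewhere. On $\mathcal K$, the $x_j$ are continuous affine functions of the $v_j$, so $g$ grows quadratically. Apply Lemma 2.1(ii) with the operator $(x_j,v_j)_j\mapsto(w_jMx_j,0)_j$. We obtain a point of $\mathcal K$ and $y_j\in Mx_j$ such that
$$\sum_jw_j\big(\langle x_j'-x_j,y_j\rangle+\langle v_j'-v_j,Jv_j\rangle\big)\ge0$$
for all $(x_j',v_j')_j\in\mathcal K$. By (4.4) and summation by parts, the left side equals
$$\langle c'-c,\bar y-y_0-Jv_0\rangle+\sum_{j=1}^nw_j\langle v_j'-v_j,y_j-y_{j-1}+Jv_j\rangle.$$
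Varying $v_1',\dots,v_n'$ gives (4.5), and varying $c'$ gives (4.6). □

We fix one such solution for every $x$.

**Lemma 4.4.** *For $0\le j\le n$ and $c'\in C$,*
$$\|v_j\|\le6\cdot2^{-j}d(x),\qquad\|y_j-Ac\|\le\tfrac14\|v_j\|,\qquad\|B_nx-Ac'\|\le9\|x-c'\|.$$

*Proof.* Put $s_j=\|v_j\|$. By (4.3) and (4.4), $\|y_j-Ac\|\le\frac16(s_j+s_{j+1})$. Then (4.5) gives $4s_j\le s_{j-1}+s_{j+1}$ for $1\le j\le n$. Since $s_{n+1}=0$, backward induction gives $s_j\le s_{j-1}/2$. The second assertion follows.

Let $\nu=B_nx-\bar y$. Then $\|\nu-Jv_0\|=\|y_0-\bar y\|\le s_0/2$. Since $c'-c=c'-x+w_0v_0$, inequality (4.6) yields
$$\tfrac12w_0s_0^2\le w_0\langle v_0,\nu\rangle\le\langle x-c',\nu\rangle\le\tfrac32s_0\|x-c'\|.$$
Thus $\|x-c\|=w_0s_0\le3d(x)$ and $s_0\le6d(x)$, which proves the first assertion. Finally,
$$\|B_nx-Ac'\|\le\tfrac54s_0+\tfrac16\|c-c'\|\le9\|x-c'\|.\qquad\square$$

**Lemma 4.5.** *Compare the solutions for $x$ and $x'$. Put $D=\|B_nx-B_nx'\|$, $\mu_j=\langle\Delta v_j,\Delta Jv_j\rangle$ and $\sigma_j=\|\Delta v_j\|+\|\Delta Jv_j\|$. Then*
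$$0\le\sum_{j=0}^nw_j\mu_j\le\langle x-x',B_nx-B_nx'\rangle\le tD,\tag{4.7}$$
$$D\le t+\sum_{j=0}^k\sigma_j+3\cdot2^{-k}\rho\qquad(0\le k\le n).\tag{4.8}$$

*Proof.* The monotonicity of $M$, together with (4.4), (4.5) and summation by parts, gives
$$0\le\sum_jw_j\langle\Delta x_j,\Delta y_j\rangle=\langle\Delta c,\Delta\bar y\rangle+w_0\langle\Delta v_0,\Delta B_nx\rangle-\sum_jw_j\mu_j.$$
Adding (4.6) for the two solutions gives $\langle\Delta c,\Delta\bar y\rangle\le\langle\Delta c,\Delta B_nx\rangle$. Since $\Delta c+w_0\Delta v_0=x-x'$, we obtain (4.7).

By (4.5), $B_nx=\sum_{j=0}^kJv_j+y_k$. By Lemma 4.4, $\|\Delta y_k\|\le\frac16\|\Delta c\|+3\cdot2^{-k}\rho$. Also $\|\Delta c\|\le t+\|\Delta v_0\|$. These three facts give (4.8). □

*Proof of Theorem 4.1.* By Lemma 4.4, $(B_nx)_n$ is bounded for each $x$. Let $Bx$ be its weak limit along a fixed free ultrafilter on $\mathbb N$. By Lemma 4.4 and (4.7), $B$ is a monotone extension of $A$ and is Lipschitz relative to $C$. Since the norm is weakly lower semicontinuous, it remains to estimate $D$ for large $n$.

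(i) Let $\rho\le R$. Lemma 4.4 gives $D\le9(2R+t)$, and so (4.7) gives $\mu_j\le18(j+1)^2t(2R+t)$. First choose $k$ so that $3\cdot2^{-k}R$ is small. By Lemma 2.2, the other terms in (4.8) tend to $0$ with $t$, uniformly in $n\ge k$.

(ii) Lemmas 2.2 and 4.4 and inequality (4.7) give
$$\sigma_j^q\le2K_0(j+1)^2(6\cdot2^{-j}\rho)^{q-2}tD.$$
Since $q>2$, the $q$-th roots of these bounds are summable in $j$. By Young's inequality,
$$\sum_j\sigma_j\le K_1(\rho^{q-2}tD)^{1/q}\le\tfrac12D+K_2\rho^{1-\beta}t^\beta,$$
where $K_1$ and $K_2$ depend only on $E$ and $q$. Use (4.8) with $k=n$ and let $n\to\infty$.

(iii) Here $\sigma_j^2=4\mu_j$. The Cauchy–Schwarz inequality and (4.7) give
$$\sum_{j=0}^k\sigma_j\le\big(8(k+1)^3tD\big)^{1/2}\le\tfrac12D+4(k+1)^3t.$$
Use (4.8) with $k=\lceil\log_2(2+\rho/t)\rceil$ and $n\ge k$. □

For $L^p$ with $1<p<2$, the model case of [16], estimate (4.1) holds with $\beta=p-1$. The next theorem shows that this exponent is optimal even for linear mappings.

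**Theorem 4.6.** *Let $E$ be an infinite-dimensional $L^p$ space with $1<p<2$. There are a closed subspace $C\subset E$ and a bounded linear monotone mapping $A:C\to E^*$ with the following property. For $p-1<\beta\le1$ and $\Lambda>0$, no monotone extension $B:E\to E^*$ of $A$ satisfies*
$$\|Bx-Bx'\|\le\Lambda(\|x\|+\|x'\|)^{1-\beta}\|x-x'\|^\beta,\qquad\forall x,x'\in E.\tag{4.9}$$

Since $0\in C$, both $\rho$ and $t$ are at most $\|x\|+\|x'\|$. Hence (4.1) fails for every such $\beta$, although $A$ is admissible.

*Proof.* For each even $N$, let $E_N\cong\ell_p^N$ be spanned by $N$ disjointly supported unit vectors $e_1,\dots,e_N$. Take $Y_N\subset E_N$ from Lemma 2.3(i) and $S_N:\ell_2^N\to E^*$ from Lemma 2.3(ii). We can arrange that all the spaces $E_N$ and $S_N(\ell_2^N)$ have mutually disjoint supports.

Let $C$ be the closed span of the $Y_N$, and define
$$A\Big(\sum_Ny_N\Big)=\sum_NN^{1/p-1/2}S_Ny_N.$$
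This mapping is bounded because $p<p'$. It is monotone because $\langle y,Ay\rangle=0$ on $C$. Suppose that a monotone extension $B$ satisfies (4.9). Then $B0=0$ and $\|Bx\|\le\Lambda\|x\|$.

Let $g=\sum_{i=1}^Ng_ie_i\in E_N$, where the $g_i$ are independent centered Gaussian variables of variance $N^{-2/p}$. For $I\subset\{1,\dots,N\}$, put $g_I=\sum_{i\in I}g_ie_i$. Minkowski's inequality gives
$$\mathbb E\|g_I\|^2\le(|I|/N)^{2/p}.\tag{4.10}$$
Let $g_I^i$ be $g_I$ with the sign of $g_i$ reversed. By symmetry, (4.9) and Hölder's inequality,
$$\begin{aligned}0\le\mathbb E\langle g_I,Bg_I\rangle&=\frac12\sum_{i\in I}\mathbb E\big[g_i\langle e_i,Bg_I-Bg_I^i\rangle\big]\\&\le\Lambda\sum_{i\in I}\mathbb E\big[\|g\|^{1-\beta}|g_i|^{1+\beta}\big]\le\delta_N,\end{aligned}\tag{4.11}$$
where $\delta_N=\Lambda N^{1-(1+\beta)/p}$. Since $\beta>p-1$, we have $\delta_N\to0$.

By Lemma 3.1 and (4.9), every convex combination satisfies
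$$\Big\|B\bar x-\sum_i\theta_iBx_i\Big\|\le V_B/s+\Lambda(2\|\bar x\|+s)^{1-\beta}s^\beta,\qquad\forall s>0.\tag{4.12}$$
Consequently, for random combinations with $\mathbb EV_B\to0$ and $\mathbb E\|\bar x\|$ bounded, the left side of (4.12) tends to $0$ in probability.

*Step 1: $Bg$ is concentrated near a deterministic vector.* Fix $m$, and let $N\to\infty$ through multiples of $2m$. Split the coordinates into sets $I_1,\dots,I_m$ of equal size. For $j\ne k$, independence gives $\mathbb E\langle g_{I_j},Bg_{I_k}\rangle=0$. By (2.1) and (4.11), both combinations
$$\frac gm=\frac1m\sum_jg_{I_j}\qquad\text{and}\qquad\frac gm=\frac1m\,g+\Big(1-\frac1m\Big)0$$
have $\mathbb EV_B\le\delta_N$. Therefore $Bg-W\to0$ in probability, where $W=\sum_jBg_{I_j}$.

The summands of $W$ are independent. With $b_N=\mathbb EW$, Lemma 2.3(iii) and (4.10) give
$$\mathbb E\|W-b_N\|^2\le K_p\Lambda^2m^{1-2/p}.$$
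As $p<2$, we may fix $m$ so large that
$$\limsup_N\mathbb P\big(\|Bg-b_N\|>\tfrac13\big)\le\tfrac18.\tag{4.13}$$

*Step 2: the contradiction.* Let $P$ be the Euclidean orthogonal projection of $E_N$ onto $Y_N$, and put $g'=2Pg-g$. The maps $\pm(2P-\mathrm{Id})$ are orthogonal involutions, so the pairs $(g,g')$ and $(g,-g')$ are exchangeable. Hence
$$\mathbb E\langle g-g',Bg-Bg'\rangle+\mathbb E\langle g+g',Bg-B(-g')\rangle=4\,\mathbb E\langle g,Bg\rangle\le4\delta_N.$$
Both terms on the left are nonnegative. Thus the combination $Pg=(g+g')/2$ has $\mathbb EV_B\le\delta_N$, and
$$APg-\tfrac12(Bg+Bg')\to0\quad\text{in probability}.$$
By (4.13), $\liminf_N\mathbb P(\|APg-b_N\|<\frac12)\ge\frac34$. The same holds for $-APg$, which has the same distribution. It follows that
$$\liminf_N\mathbb P\big(\|APg\|<\tfrac12\big)\ge\tfrac12.$$
However, $\|APg\|^2\ge N^{2/p-1}\|Pg\|_2^2$, and the right side tends to $1/2$ in probability by the law of large numbers. This is a contradiction. □

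**Remark 4.7.** The threshold $p-1$ also occurs in Naor's theorem [20] on extending Hölder mappings from arbitrary subsets of $L^p$ into $L^{p'}$. That theorem imposes no monotonicity. Here monotonicity is preserved at the threshold exponent, and the obstruction above it is a linear mapping on a subspace.

## 5. The Lipschitz extension in Hilbert spaces

For two classes of sets, the logarithm in (4.2) can be removed.

**Theorem 5.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Assume one of the following conditions, where $0<\kappa\le1$.*

- *(S1) There is a unit vector $e$ such that $c+s(e+b)\in C$ whenever $c\in C$, $s\ge0$ and $\|b\|\le\kappa$.*
- *(S2) The set $C$ lies between two concentric balls of radii $\kappa R$ and $R$, for some $R>0$.*

*Then $A:C\to H$ has a monotone Lipschitz extension to $H$ if and only if it is admissible. If $A$ is $L$-admissible, the Lipschitz constant can be taken to be $KL/\kappa$, with $K$ absolute.*

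*Proof.* Necessity follows from Theorem 3.3. Let $A$ be $L$-admissible.

*Case 1: (S1) holds.* We use a shifted form of the resolvent average [5]. Scale $A$ so that $18L=\kappa/6$, and take $M$ from Lemma 4.2. Let $P_C$ be the metric projection, and for $x\in H$ put
$$c=P_Cx,\qquad r=x-c,\qquad h=\|r\|e-r.$$
The operator $v\mapsto M(x+h+v)-M(x-h-v)$ is maximal monotone by Lemma 2.1(i). Lemma 2.1(ii), with $g=\frac12\|\cdot\|^2$, gives a vector $v$ such that
$$v=y_0-y_1,\qquad y_0\in M(x-h-v),\qquad y_1\in M(x+h+v).$$
By (4.3), $\|v\|\le\frac\kappa6(4\|r\|+2\|v\|)$, so $\|v\|\le\kappa\|r\|$. By (S1), the point $z=x+h+v=c+\|r\|e+v$ belongs to $C$. Hence $y_1=Az$. Define
$$Bx=\tfrac12(y_0+y_1)+r=Az+\tfrac12v+r.\tag{5.1}$$
If $x\in C$, then $r=v=0$ and $Bx=Ax$.

For two points $x,x'$, firm nonexpansiveness of $P_C$ gives $\langle\Delta x,\Delta r\rangle\ge\|\Delta r\|^2$. Moreover, $\|\Delta h\|\le2\|\Delta r\|$. Adding the monotonicity inequalities for $y_0$ and $y_1$ yields
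$$\langle\Delta x,\Delta(y_0+y_1)\rangle\ge\langle\Delta h+\Delta v,\Delta v\rangle\ge\tfrac12\|\Delta v\|^2-2\|\Delta r\|^2.$$
Therefore $\langle\Delta x,\Delta Bx\rangle\ge\frac14\|\Delta v\|^2$, and $B$ is monotone.

With $t=\|\Delta x\|$ and $D=\|\Delta Bx\|$, we have $\|\Delta v\|\le2\sqrt{tD}$ and $\|\Delta z\|\le2t+\|\Delta v\|$. Since $L\le1/6$, formula (5.1) gives
$$D\le\tfrac43t+\tfrac43\sqrt{tD}.$$
Hence $D\le4t$. Undoing the scaling gives the Lipschitz constant $432L/\kappa$.

*Case 2: (S2) holds.* We reduce to Case 1 by the homogenization of Andersen and Ye [1]. After translations and scalings, assume that the balls are centered at $0$, that $R=L=1$, and that $A0=0$. In $\mathbb R\oplus H$ define
$$\widehat C=\{(s,sc):s\ge0,\ c\in C\},\qquad\widehat A(s,sc)=sG(c),\qquad G(c)=(-\langle c,Ac\rangle,Ac).$$
The closed convex cone $\widehat C$ satisfies (S1) with $e=(1,0)$ and $\kappa/2$ in place of $\kappa$.

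The mapping $G$ is bounded by $\sqrt2$ and is $\sqrt5$-Lipschitz. Since $s'\|c-c'\|\le\|sc-s'c'\|+|s-s'|$, it follows that $\widehat A$ is $5$-Lipschitz. Direct expansion gives
$$\big\langle(s,sc)-(s',s'c'),\,sG(c)-s'G(c')\big\rangle=ss'\langle c-c',Ac-Ac'\rangle.\tag{5.2}$$

Consider a convex combination of points $(s_i,s_ic_i)$ with weights $\theta_i$. If $\bar s=\sum_i\theta_is_i$ is zero, then (1.4) is trivial. Otherwise put
$$\theta_i'=\theta_is_i/\bar s,\qquad\bar c=\sum_i\theta_i'c_i,\qquad\xi=A\bar c-\sum_i\theta_i'Ac_i.$$
Let $V$ be the value of $V_A$ for this last combination. Then
$$\|\xi\|^2\le V\le\sum_i\theta_i'\|c_i-\bar c\|^2\le1.$$
By (2.1) and (5.2), $V_{\widehat A}=\bar s^2V$. The vector on the left of (1.4) for $\widehat A$ is $\bar s\,(V-\langle\bar c,\xi\rangle,\ \xi)$, and its squared norm is at most $5\bar s^2V$. Thus $\widehat A$ is $5$-admissible.

Case 1 gives a monotone extension $\widehat B$ with Lipschitz constant $4320/\kappa$. The $H$-component of $\widehat B(1,x)$ is the required extension of $A$. □

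**Remark 5.2.** Under (S1) or (S2), any convergence theorem that assumes monotonicity and Lipschitz continuity on all of $H$, such as that of [17], applies to a suitable extension of every admissible mapping on $C$. The constant does not depend on the dimension. Our theorems establish the existence of these extensions and do not estimate the cost of evaluating them.

## 6. Conclusions

Together with Lipschitz continuity on $C$, inequality (1.4) is necessary and sufficient, in every Banach space, for the extension hypothesis (1.3) used in the analysis of the Halpern subgradient extragradient method. In uniformly convex, uniformly smooth spaces, it yields a monotone extension that is uniformly continuous on bounded sets. In infinite-dimensional $L^p$ with $1<p<2$, the best exponent in (4.1) is exactly $p-1$. In Hilbert spaces, under (S1) or (S2), admissibility characterizes the restrictions of globally monotone Lipschitz mappings.

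Two points are not settled here. We do not know whether the logarithm in (4.2) can be removed for every closed convex subset of a Hilbert space. We also do not claim that the exponent $1/(p-1)$ given by (4.1) is optimal in $L^p$ for $p>2$.
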